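# Linear Constraints That Make Every Bandit Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how hard a known set of linear constraints can make pure exploration for *all* reward vectors at once. The lower bound of Carlsson, Basu, Johansson and Dubhashi (2024) that isolates the effect of the constraints multiplies a gap-dependent quantity by a factor of at most one. We determine how far such a bound can be raised. For $K$ arms and $m$ constraints, with $K,m\ge3$, put $M=\max(K,m)$ and $s=\lfloor(\min(K,m)-1)/2\rfloor$. We construct constraints under which every bandit with means in $[0,1]$ has characteristic time $\Omega((M/s)^{2s})$. Conversely, when only the recommendation is constrained, every constraint set admits a bandit with characteristic time at most $(CM/s)^{2s}$, times $\log^2K$ if $m$ is even and less than $K$. The answer is thus $\Theta(K^{m-1})$ for fixed odd $m\ge3$, and $2^{\Theta(K)}$ for $m=K$. Quotas on groups of three arms already give exponential hardness, while quotas on pairs cannot.

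## 1 Introduction

In fixed-confidence pure exploration, a learner samples arms until it can answer a question about their means with error probability at most $\delta$. The number of samples needed is governed by the *characteristic time* of the instance (Garivier and Kaufmann, 2016). In best-arm identification this time is large only when the best arm has a close competitor, so there are always easy instances.

Carlsson et al. (2024) introduced the problem of identifying the best mixture of arms under known linear constraints. They showed that constraints can make a given bandit either easier or harder. Their Corollary 2(b) separates the roles of the rewards and the constraints: the characteristic time is at least $H/\kappa^2$. Here $H$ depends only on the gaps between the arms, and $\kappa\ge1$ is a condition number of the active constraints. This bound never exceeds $H$, so it cannot detect a constraint set that is hard by itself. Such sets exist.

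**Example 1 (Meal plan with supplements).** A meal plan mixes three dishes and $K-3$ concentrated supplements under three nutrition constraints. The constraints allow only traces of the supplements. These traces hardly affect taste, but they determine which mixtures of the dishes are feasible. For even $K\ge4$ and suitable coefficients, those mixtures form a regular $K$-gon. Whatever a person's tastes are, changing them by $O(1/K)$ changes the optimal plan. Every instance therefore has characteristic time $\Omega(K^2)$. With only two constraints, some instance always has characteristic time $O(K)$.

This leads to the following question:

*With $K$ arms and $m$ linear constraints, how hard can the easiest bandit be?*

**Our Contributions.** Let $\Gamma(K,m)$ denote the answer. We prove a lower bound (Theorem 1) and an upper bound (Theorem 3), which give the following orders.

| Regime | $\Gamma(K,m)$ |
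|---|---|
| $m\le2$ | $\Theta(K)$ |
| fixed odd $m\ge3$ | $\Theta(K^{m-1})$ |
| fixed even $m\ge4$ | between $\Omega(K^{m-2})$ and $O(K^{m-2}\log^2K)$ |
| $m=K$ | $2^{\Theta(K)}$ |
| fixed $K\ge3$, $m\to\infty$ | $\Theta(m^{2\lfloor(K-1)/2\rfloor})$ |

Up to a factor $K$, $\Gamma(K,m)$ is also the largest value that any valid replacement for $1/\kappa^2$ can take (Lemma 1). Exponential hardness does not need large coefficients. It occurs for quotas like the genre constraints in the experiments of Carlsson et al., with at most three arms per group (Theorem 2).

### 1.1 Related work

**Pure exploration under constraints.** For known constraints, Carlsson et al. (2024) give the instance-dependent lower bound and algorithms that attain it asymptotically. Das and Basu (2026) and Das, Azize and Basu (2026) study unknown constraints. The latter show that exact identification is impossible when an unknown constraint is tight at the optimum. Our constraints are known exactly. To our knowledge, the order of $\Gamma(K,m)$ has not been determined before.

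**Shadows of polytopes.** A *shadow* is a planar affine image. For fixed $D$, a $D$-polytope with $N$ facets can have a shadow with $\Theta(N^{\lfloor D/2\rfloor})$ vertices (Amenta and Ziegler, 1999), matching the upper bound theorem of McMullen (1970). An argument of Welzl, discussed by Black and Criado (2024), shows that even a random shadow can be exponentially large. Our flattening step is in the same spirit. A large shadow is not enough here, because one sharp vertex yields an easy instance.

**Extended formulations.** Ben-Tal and Nemirovski (2001) approximate the disc by repeatedly folding the plane in two; see also Fiorini, Rothvoß and Tiwary (2012). We adapt their idea by folding $k$ sectors at a time, which lets us hold the number of arms or of constraints fixed. Our quota construction uses the sawtooth expansion of the parabola (Yarotsky, 2017).

**Stability under random objectives.** Random objectives tend to isolate the optimum (Mulmuley, Vazirani and Vazirani, 1987; Beier and Vöcking, 2006). Friedlander (2026) bounds the resulting stability radius for 0/1 polytopes. We use the usual one-coordinate argument, with exponential noise as in Kalai and Vempala (2005). The sharp exponent needs an additional step, which forces three arms into the optimal support.

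## 2 Problem formulation

There are $K\ge3$ Gaussian arms with unit variance and unknown means $\mu\in[0,1]^K$. The learner knows a nonempty set
$$\mathcal F=\{\pi\in\Delta_{K-1}:B\pi\le c\},\qquad B\in\mathbb R^{m\times K},$$
where $\Delta_{K-1}$ is the probability simplex. The simplex constraints are not counted in $m$. A $\delta$-PAC learner stops at a time $\tau$ and, with probability at least $1-\delta$, returns the maximizer $\pi^*$ of $\mu^\top\pi$ over $\mathcal F$, whenever it is unique. Following Carlsson et al. (2024), there are two choices for the set $\Pi$ of exploration policies.

- **Scenario 1: End-of-time constraints.** $\Pi=\Delta_{K-1}$.
- **Scenario 2: Anytime constraints.** $\Pi=\mathcal F$.

Let $\Lambda_{\mathcal F}(\mu)$ be the set of $\lambda\in[0,1]^K$ for which $\pi^*$ is not optimal. The characteristic time is defined by
$$T_{\mathcal F}(\mu)^{-1}=\sup_{w\in\Pi}\ \inf_{\lambda\in\Lambda_{\mathcal F}(\mu)}\ \frac12\sum_a w_a(\mu_a-\lambda_a)^2. \tag{1}$$
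Every $\delta$-PAC learner satisfies $\mathbb E_\mu[\tau]\ge T_{\mathcal F}(\mu)\,\mathrm{kl}(\delta\|1-\delta)$ for $\delta<1/2$ (Carlsson et al., 2024). We set $T_{\mathcal F}(\mu)=\infty$ if the optimum is not unique, and define
$$T_{\min}(\mathcal F)=\inf_{\mu\in[0,1]^K}T_{\mathcal F}(\mu),\qquad \Gamma(K,m)=\sup_{B,c}T_{\min}(\mathcal F).$$

Our lower bounds hold in both scenarios. The upper bounds and $\Gamma$ refer to Scenario 1. In Scenario 2, a single constraint can make $T_{\min}$ arbitrarily large by preventing exploration (Appendix A.1).

**Notations.** The gaps are $\Delta_a=\max_b\mu_b-\mu_a$. We write $\Delta_{\max}=\max_a\Delta_a$ and $H(\mu)=2/\sum_a\Delta_a^2$. For a set $G$ of arms, $\pi(G)=\sum_{a\in G}\pi_a$. The unit disc is $\mathbb D$, and $\|\cdot\|$ is the Euclidean norm. In the theorems,
$$M=\max(K,m),\qquad s=\lfloor(\min(K,m)-1)/2\rfloor .$$

## 3 Lower bound

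We first relate $T_{\min}$ to bounds of the form $H/\kappa^2$.

**Lemma 1.** *Let $\mathcal F$ contain at least two policies.*

*(a) $T_{\min}(\mathcal F)\ge8$, and every nonconstant $\mu$ satisfies $T_{\mathcal F}(\mu)\ge T_{\min}(\mathcal F)/\Delta_{\max}^2\ge\frac12T_{\min}(\mathcal F)H(\mu)$.*

*(b) If $T_{\mathcal F}(\mu)\ge gH(\mu)$ for all nonconstant $\mu$, then $g\le\frac K2T_{\min}(\mathcal F)$.*

*(c) Let $\hat B$ consist of $K$ linearly independent constraints active at some vertex, simplex constraints included. Let $\kappa=\sigma_{\max}(\hat B)/\sigma_{\min}(\hat B)$. In Scenario 1, $T_{\min}(\mathcal F)\le8K^2\kappa^2$.*

To make $T_{\min}$ large, we arrange that every objective is almost a function of one nearly smooth shadow. For a compact convex $P\subset\mathbb R^2$, put $\psi_P(z)=\max_{p\in P}z^\top p$ and
$$\operatorname{curv}_P(z,h)=\psi_P(z+h)+\psi_P(z-h)-2\psi_P(z).$$
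This quantity is nonnegative, invariant under translations of $P$, and additive under Minkowski sums.

**Lemma 2 (Curvature lemma).** *Let $W\in\mathbb R^{2\times K}$ have columns of norm at most one. Let $\mu\in[0,1]^K$ and $z,h\in\mathbb R^2$. Let $\omega$ be the difference between the maximum and the minimum of $(\mu-W^\top z)^\top\pi$ over $\mathcal F$. If $\operatorname{curv}_{W\mathcal F}(z,h)>2\omega$, then $T_{\mathcal F}(\mu)\ge1/(2\|h\|^2)$.*

The shadow comes from the next lemma. Its two cases correspond to few constraints and to few arms.

**Lemma 3 (Folding lemma).** *Let $s\ge1$ and $k\ge2$ be integers. Put $N=(s+1)k+s-1$ and $\theta=90^\circ/k^s$. For both $D=N-2s+1$ and $D=2s$, there are a polytope $Q\subset\mathbb R^D$, described by $N$ inequalities, and an affine map $p:\mathbb R^D\to\mathbb R^2$ such that*
$$(\cos\theta)\,\mathbb D\subseteq p(Q)\subseteq\mathbb D .$$

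We place this shadow on three arms and flatten the other directions of $Q$, as in Example 1.

**Theorem 1 (Every bandit is hard).** *For all $K,m\ge3$, there is a feasible set $\mathcal F$ with $K$ arms and $m$ constraints such that, in both scenarios,*
$$T_{\mathcal F}(\mu)\ge\frac1{650}\Big(\frac Ms\Big)^{2s}\qquad\text{for every }\mu\in[0,1]^K .$$

**The role of conditioning.** By Lemma 1(a), the factor $1/\kappa^2$ can always be replaced by $4$. For the sets in Theorem 1 it can be replaced by $(M/s)^{2s}/1300$. By Lemma 1(c), these sets have $\kappa=\Omega((M/s)^s/K)$ at every vertex and in every description. A large condition number therefore need not make exploration easier, and hardness of this kind requires one.

### 3.1 Lower bound for quota constraints

The coefficients in Theorem 1 have very different magnitudes, but this is not needed for exponential hardness. A *quota* is a constraint $\pi(G)\le q$ or $\pi(G)\ge q$, and its *size* is $|G|$.

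**Theorem 2.** *(a) There is $c_0>0$ such that, for every sufficiently large even $K$, some $O(K)$ quotas of size at most three, with thresholds in $\{0,1/K,2/K,3/K\}$, give $T_{\min}(\mathcal F)\ge2^{c_0K}$.*

*(b) If $\mathcal F$ is defined by any number of quotas of size at most two, then $T_{\min}(\mathcal F)=O(K^7)$ in Scenario 1.*

## 4 Upper bound

We now find an easy instance for an arbitrary feasible set. The argument has three components.

**Component 1: A sharp vertex.** It suffices to find an objective that decreases quickly away from a vertex. Mass on arms outside the support of the vertex may be counted towards this decrease.

**Lemma 4.** *Let $x\in\mathcal F$ have support $S$ and be optimal for $\mu\in[0,1]^K$. Suppose that*
$$\|\pi-x\|_1\le L\big(\mu^\top(x-\pi)+\pi(S^c)\big)\qquad\text{for all }\pi\in\mathcal F.$$
*Then $T_{\min}(\mathcal F)\le16(K+|S|L^2)$.*

**Component 2: Counting breakpoints.** Fix all means except $\mu_a=t$, and let $\phi_a(t)=\max_{\pi\in\mathcal F}\mu^\top\pi$. This function is convex and piecewise affine on $\mathbb R$. If it has few breakpoints, a random $t$ is far from all of them. Put $\Phi_0=2$ and $\Phi_j=2(4eM/j)^j$ for $j\ge1$.

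**Lemma 5.** *(a) $\phi_a$ has at most $\Phi_{\lfloor(K-1)/2\rfloor}$ breakpoints.*

*(b) Let $J\ni a$ be a set of arms and $I$ a nonempty open interval. Suppose that, for every $t\in I$, every optimal policy has $J$ in its support. Then $|J|\le m+1$, and $\phi_a$ has at most $\Phi_{\lfloor(m+2-|J|)/2\rfloor}$ breakpoints in $I$.*

**Component 3: Three persistent arms.** Each arm that stays in the support removes one dimension in Lemma 5(b). We show that, unless a sharp vertex is immediately available, three arms stay in the support on a whole box of mean vectors. Two of their means must be held fixed on this box. This costs nothing, because shifting and scaling $\mu$ do not change the optimum. Taking $|J|=3$ gives exactly the exponent of Theorem 1.

**Theorem 3 (No constraint set is much harder).** *There is a universal constant $C$ such that, in Scenario 1, every feasible set with $K,m\ge3$ satisfies*
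$$T_{\min}(\mathcal F)\le\Big(\frac{CM}s\Big)^{2s}\times\begin{cases}\log^2K&\text{if $m$ is even and }m<K,\\ 1&\text{otherwise.}\end{cases}$$
*For $m\le2$, we have $2(K-1)\le\Gamma(K,m)\le CK$.*

## 5 Conclusions and future directions

Known linear constraints can remove all easy instances from a pure exploration problem. We determined the extent of this effect, with the exact exponent when either the number of arms or the number of constraints is fixed. The result concerns exact identification. An $\epsilon$-good policy can always be found with $O(K\epsilon^{-2}\log(K/\delta))$ uniform samples in Scenario 1. For some quota systems, such a tolerance is therefore necessary for polynomial sample complexity on even one instance.

Two gaps remain. We do not know whether the factor $\log^2K$ is needed for even $m$. We also do not know the base of the exponential when $m$ is proportional to $K$.

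## References

- N. Amenta and G. M. Ziegler (1999). Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223.
- R. Beier and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
- A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.
- A. E. Black and F. Criado (2024). Random shadows of fixed polytopes. arXiv:2406.06936.
- E. Carlsson, D. Basu, F. D. Johansson and D. Dubhashi (2024). Pure exploration in bandits with linear constraints. *AISTATS*.
- U. Das, A. Azize and D. Basu (2026). Safely optimal: Pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.
- U. Das and D. Basu (2026). Learning to explore with Lagrangians for bandits under unknown constraints. *AISTATS*. arXiv:2410.18844.
- S. Fiorini, T. Rothvoß and H. R. Tiwary (2012). Extended formulations for polygons. *Discrete Comput. Geom.* 48.
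- M. P. Friedlander (2026). Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.
- A. Garivier and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71.
- P. McMullen (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17.
- K. Mulmuley, U. V. Vazirani and V. V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

# Appendix

## A Lower bounds on the characteristic time

### A.1 Gaps and conditioning: Proof of Lemma 1

**Part (a).** The set $\Lambda_{\mathcal F}(\mu)$ is nonempty, since it contains $\frac12(\mathbf 1+\pi-\pi^*)$ for any other feasible $\pi$. Mixing an alternative with a constant vector gives an alternative. Hence every constant vector in $[0,1]^K$ lies in the closure of $\Lambda_{\mathcal F}(\mu)$. Using $\frac12\mathbf 1$ in (1) gives $T_{\mathcal F}(\mu)\ge8$.

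Write $\mu=(\min_a\mu_a)\mathbf 1+\Delta_{\max}\mu'$ with $\mu'\in[0,1]^K$. The same affine map sends $\Lambda_{\mathcal F}(\mu')$ into $\Lambda_{\mathcal F}(\mu)$, so $T_{\mathcal F}(\mu)\ge T_{\mathcal F}(\mu')/\Delta_{\max}^2$. Finally, $H(\mu)\le2/\Delta_{\max}^2$.

**Part (b).** Use $H(\mu)\ge2/K$ and take the infimum over $\mu$.

**Part (c).** Let $x$ be the vertex. Orient the rows so that $\hat B(x-\pi)\ge0$ on $\mathcal F$, and put
$$\mu=\frac12\mathbf 1+\frac{\hat B^\top\mathbf 1}{2\sqrt K\,\sigma_{\max}(\hat B)}\in[0,1]^K.$$
Then
$$\mu^\top(x-\pi)=\frac{\|\hat B(x-\pi)\|_1}{2\sqrt K\,\sigma_{\max}(\hat B)}\ge\frac{\|x-\pi\|}{2\sqrt K\,\kappa}.$$
Apply Lemma 6 (Appendix C) with uniform $w$ and $R=4K^2\kappa^2$. ∎

**Remark on Scenario 2.** Under the single constraint $\pi_1\ge1-\eta$, using the constant vector $\mu_1\mathbf 1$ in (1) gives $T_{\mathcal F}(\mu)\ge2/\eta$ for every $\mu$.

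### A.2 Curvature lemma: Proof of Lemma 2

We may assume that $\pi^*$ is unique. Suppose it is optimal for both $\mu+W^\top h$ and $\mu-W^\top h$. Then
$$\psi_{W\mathcal F}(z\pm h)\le(z\pm h)^\top W\pi^*+\omega .$$
Adding the two inequalities gives $\operatorname{curv}_{W\mathcal F}(z,h)\le2\omega$, a contradiction.

So $\pi^*$ is not optimal for some $\mu'$ with $\|\mu'-\mu\|_\infty\le\gamma:=\|h\|$. The vector $\lambda=(\mu'+\gamma\mathbf 1)/(1+2\gamma)$ lies in $[0,1]^K$ and has the same maximizers as $\mu'$. Moreover,
$$|\lambda_a-\mu_a|=\frac{|\mu'_a-\mu_a+\gamma(1-2\mu_a)|}{1+2\gamma}\le2\gamma .$$
Thus (1) is at most $2\gamma^2$ in either scenario. ∎

### A.3 Folding lemma: Proof of Lemma 3

**Step 1: The polytope.** Let $u(\alpha)=(\cos\alpha,\sin\alpha)$ and $\theta_j=180^\circ/k^j$. For each stage $j=1,\dots,s$, introduce variables $\xi_{j,i}\ge0$. The index ranges over $0\le i<2k$ if $j=1$, and over $0\le i\le k$ otherwise. There are $N$ variables in total. Define
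$$p_j=\sum_i\xi_{j,i}\,u(i\theta_j),\qquad q_j=\sum_i\xi_{j,i}\,u\big((i\bmod2)\theta_j\big).$$
Let $Q$ be the set of $\xi\ge0$ satisfying
$$q_j=p_{j+1}\quad(1\le j<s),\qquad\sum_i\xi_{s,i}=1, \tag{2}$$
and let $p=p_1$.

The $2s-1$ equations in (2) are linearly independent. Indeed, $q_j$ maps the variables of stage $j$ onto $\mathbb R^2$, so any right-hand side can be reached by solving backwards from stage $s$. Thus $Q$ is described by $N$ inequalities in an affine space of dimension $N-2s+1$.

**Step 2: The outer inclusion.** If $i$ and $i'$ have different parities, then $\theta_j\le|i-i'|\theta_j\le360^\circ-\theta_j$, so $\cos((i-i')\theta_j)\le\cos\theta_j$. Expanding the squared norms gives $\|p_j\|\le\|q_j\|$. By (2),
$$\|p_1\|\le\dots\le\|p_s\|\le1.$$
For $j<s$ we also have $\cos(\theta_j/2)\sum_i\xi_{j,i}\le\|q_j\|\le1$, so $Q$ is bounded.

**Step 3: The inner inclusion.** Let $p_1$ be a unit vector whose angle is a multiple of $\theta_s$. Write it as a nonnegative combination of two cyclically consecutive directions of stage 1. The map sending these directions to $u(0)$ and $u(\theta_1)$, according to parity, is an isometry. Hence $q_1$ is a unit vector whose angle is a multiple of $\theta_s$ in $[0,\theta_1]$. This is the range covered by stage 2, so we can set $p_2=q_1$ and repeat. At stage $s$, one variable equals one and the others vanish.

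It follows that $P=p(Q)$ contains the regular $2k^s$-gon inscribed in $\mathbb D$, whose inradius is $\cos\theta$. This proves the case $D=N-2s+1$.

Starting from $p_1=u(i\theta_j)$ gives a point with $\xi_{j,i}=1$, since the earlier stages leave this vector unchanged. Averaging these points gives a strictly positive $\bar\xi\in Q$.

**Step 4: Duality.** Write (2) as $E\xi=(0,\dots,0,1)^\top$, and write $p_1=V\xi$. By linear programming duality,
$$\psi_P(z)=\min\{y_{2s-1}:E^\top y\ge V^\top z\}.$$
The last row of $E$ is nonnegative, so increasing $y_{2s-1}$ preserves feasibility. The polar $P^\circ=\{z:\psi_P(z)\le1\}$ is therefore the projection of
$$Q'=\{(z,y):y_{2s-1}=1,\ E^\top y\ge V^\top z\}.$$
This set has $2s$ free coordinates and $N$ inequalities. By Steps 2 and 3, $\mathbb D\subseteq P^\circ\subseteq\mathbb D/\cos\theta$.

On $Q'$, the vector $E^\top y-V^\top z$ is nonnegative. Its inner product with $\bar\xi>0$ equals $1-z^\top V\bar\xi$, which is bounded. Since $E^\top$ is injective, $Q'$ is bounded. The polytope $Q'$ and the map $(z,y)\mapsto z\cos\theta$ prove the case $D=2s$. ∎

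### A.4 Flattening into the simplex: Proof of Theorem 1

If $K=m=3$, Lemma 1(a) applied to the simplex suffices. We exclude this case below.

**Step 1: Parameters.** Put $k=1+\lfloor(M-2)/(s+1)\rfloor$. Then $k\ge2$ and $k\ge(M-1)/(s+1)$. In the notation of Lemma 3,
$$N-2s+2=(s+1)(k-1)+2\le M.$$
Use that lemma with $D=N-2s+1$ if $m<K$, and with $D=2s$ otherwise. In both cases,
$$D+1\le K,\qquad N-D+2\le m.$$

Write $Q=\{x:\ell_i(x)\ge0,\ i\le N\}$ with affine $\ell_i$. Replacing $\ell_1(x)\ge0$ by $\ell_1(x)\ge t\ge0$, for a new variable $t$, increases both $D$ and $N$ by one and preserves the shadow. We may therefore assume that $D+1=K$.

**Step 2: The feasible set.** Since $Q$ is bounded, the linear parts of the $\ell_i$ span the dual of $\mathbb R^D$. After reordering, $(p,\ell_1,\dots,\ell_{D-2})$ is an affine coordinate system. Let the columns of $U\in\mathbb R^{3\times2}$ be an orthonormal basis of $\mathbf 1^\perp$. Choose $\eta>0$ so small that
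$$\rho(x):=\eta\sum_{i\le D-2}\ell_i(x)\le\tfrac1{24}\sin^2\theta\qquad\text{on }Q.$$
Define
$$(\pi_1,\pi_2,\pi_3)^\top=\frac{1-\rho(x)}3\mathbf 1+\frac16Up(x),\qquad \pi_{3+i}=\eta\,\ell_i(x)\quad(i\le D-2).$$
This is an affine bijection from $\mathbb R^D$ to $\{\pi:\sum_a\pi_a=1\}$. It maps $Q$ into the simplex, and we call the image $\mathcal F$. The inequalities $\ell_i\ge0$ with $i\le D-2$ become simplex constraints. So $\mathcal F$ needs only $N-D+2\le m$ further constraints.

**Step 3: Every instance is hard.** Let $W=(U^\top\ 0)$, so that $W\mathcal F=p(Q)/6$. Given $\mu\in[0,1]^K$, put $z=W\mu=W(\mu-\frac12\mathbf 1)$. Then $\|z\|\le1$. With $\bar\mu=(\mu_1+\mu_2+\mu_3)/3$,
$$(\mu-W^\top z)^\top\pi=\bar\mu+\sum_{a>3}(\mu_a-\bar\mu)\pi_a,$$
so $\omega\le\frac1{12}\sin^2\theta$.

Choose $h\perp z$ with $\|h\|=2\tan\theta$. Then
$$\psi_{p(Q)}(z\pm h)\ge\sqrt{\|z\|^2\cos^2\theta+4\sin^2\theta}\ge\sqrt{\|z\|^2+3\sin^2\theta}\ge\|z\|+\sin^2\theta .$$
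Since $\psi_{p(Q)}(z)\le\|z\|$, we obtain $\operatorname{curv}_{W\mathcal F}(z,h)\ge\frac13\sin^2\theta>2\omega$. Lemma 2 and $\tan\theta\le\theta/45^\circ=2/k^s$ give
$$T_{\mathcal F}(\mu)\ge\frac{k^{2s}}{32}\ge\frac1{32}\Big(\frac Ms\Big)^{2s}\Big(1-\frac1M\Big)^{2s}\Big(1+\frac1s\Big)^{-2s}\ge\frac1{32e^3}\Big(\frac Ms\Big)^{2s}.$$
The last step uses $2s\le M-1$. Finally, $32e^3<650$. ∎

### A.5 Quota constraints: Proof of Theorem 2

**Step 1 for Part (a): A nearly smooth polygon.** For $n\ge1$, let
$$\mathcal G=\{(g_0,\dots,g_n):0\le g_0\le1,\ \ 0\le g_i\le2\min(g_{i-1},1-g_{i-1})\text{ for }i\ge1\}.$$
Let $P_0$ be its image under $g\mapsto(g_0,\sum_{i=1}^n4^{-i}g_i)$. Let $P$ be the Minkowski sum of the four rotations of $P_0$ by multiples of $90^\circ$. We claim that
$$\text{if }\|z\|_\infty\le3,\text{ then }\operatorname{curv}_P(z,h)\ge4^{-n}\text{ for some $h$ with }\|h\|=6\cdot2^{-n}. \tag{3}$$

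Put $f(x)=x(1-x)$. We have $4f(x)=1-(1-2x)^2$ and $x+f(x)=1-(1-x)^2$. Hence $g_i+f(g_i)\le4f(g_{i-1})$ on $\mathcal G$, with equality when $g_i$ is as large as allowed. Telescoping gives
$$\sum_{i=1}^n4^{-i}g_i\le f(g_0)-4^{-n}f(g_n),$$
and equality is attainable for every $g_0$. Let $\Psi(z)=\max_{x\in[0,1]}(z_1x+z_2f(x))$. Since $0\le f\le1/4$,
$$\Psi(z)-z_24^{-n-1}\le\psi_{P_0}(z)\le\Psi(z)\qquad\text{whenever }z_2\ge0. \tag{4}$$

By the rotational symmetry of $P$, we may assume $|z_1|\le z_2\le3$. Then $z_1x+z_2f(x)$ is maximized at a stationary point $x^*\in[0,1]$. Choose a sign $\sigma$ with $x^*+\sigma2^{-n}\in[0,1]$, and put $h=(6\sigma2^{-n},0)$. Using $x^*+\sigma2^{-n}$ for $z+h$ and $x^*$ for $z-h$,
$$\Psi(z+h)+\Psi(z-h)-2\Psi(z)\ge(6-z_2)4^{-n}\ge3\cdot4^{-n}.$$
By (4), $\operatorname{curv}_{P_0}(z,h)\ge\frac32\,4^{-n}$. The other three summands of $P$ contribute nonnegative terms, which proves (3).

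**Step 2 for Part (a): Arithmetic with quotas.** Group the arms into pairs $(i,+)$ and $(i,-)$, and impose $\pi_{i,+}+\pi_{i,-}\le2/K$. The total mass is one, so all these quotas are tight. Thus $\pi_{i,\pm}=(1\pm x_i)/K$ for variables $x_i\in[-1,1]$.

The quota $\pi_{1,-}\le0$ sets $x_1=1$. An inequality $\sum_{i\in G}\sigma_ix_i\le0$, with signs $\sigma_i$ and $|G|\le3$, is the quota $\sum_{i\in G}\pi_{i,\sigma_i}\le|G|/K$. We can therefore compare, copy, add and subtract variables at constant cost. The relation $x'=2x$ is expressed by $x''=x$ and $x'=x+x''$, so we can also double and halve.

Put $\eta=8^{-n}$ and create three groups of variables.

1. Obtain the constants $1,\frac12,\dots,\eta$ by halving.
2. Create four independent copies of $\eta\mathcal G$. In each copy, compute $\eta(g_0,\sum_{i\ge1}4^{-i}g_i)$ by Horner's rule. Rotate and add the results to obtain $\eta p$, where $p$ ranges over $P$. All these variables have absolute value at most $4\eta$.
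3. Double both coordinates of $\eta p$ until they equal $p/4\in[-1,1]^2$. For $l=1,2$, this group consists of $p_l/4$ and at most two copies of each $2^{-i}p_l/4$ with $i\ge1$.

The construction uses $O(n)$ variables and quotas. Take $n=\lfloor K/C_0\rfloor$ for a large constant $C_0$, and fix all unused variables to zero.

**Step 3 for Part (a): Hardness.** Let $W$ select the "$+$" arms of the two output variables. Then $W\pi=\mathbf 1/K+p/(4K)$. For any $\mu\in[0,1]^K$,
$$\mu^\top\pi=\text{const}+\frac1K\sum_i(\mu_{i,+}-\mu_{i,-})x_i .$$
Group 1 contributes a constant. Group 2 contributes at most $2\eta$ in absolute value. Group 3 contributes $z^\top p/(4K)$ for some $z$ with $\|z\|_\infty\le1+2\sum_{i\ge1}2^{-i}=3$.

Hence $\omega\le4\eta$. For large $K$, the vector $h$ from (3) satisfies
$$\operatorname{curv}_{W\mathcal F}(z,h)\ge\frac{4^{-n}}{4K}>8\eta\ge2\omega.$$
Lemma 2 gives $T_{\mathcal F}(\mu)\ge4^n/72$, which proves (a).

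**Part (b).** At any vertex, form an invertible $\hat B$ from the row $\mathbf 1^\top$ and $K-1$ other active rows. Up to sign, these other rows are indicators of sets of size one or two. Regard them as the loops and edges of a graph on the arms.

Suppose $\|\hat Bv\|_1\le1$. Alternating sums along a simple path from $a$ to $b$ give $|v_a-v_b|\le1$ if its length is even, and $|v_a+v_b|\le1$ if it is odd. A vertex on a loop or an odd cycle has $|v_a|\le1$. So $|v_a|\le2$ throughout its component.

Every other component is bipartite. Its $\pm1$ colouring $\chi$, extended by zero, lies in the kernel of the $K-1$ rows. There is therefore at most one such component, and $\mathbf 1^\top\chi$ is a nonzero integer. We can write $v=t\chi+v'$ with $\|v'\|_\infty\le2$. Then $|\mathbf 1^\top v|\le1$ gives $|t|\le2K+1$.

Thus $\|v\|_\infty\le(2K+3)\|\hat Bv\|_1$ for all $v$, and $1/\sigma_{\min}(\hat B)=O(K^2)$. The Frobenius norm gives $\sigma_{\max}(\hat B)\le\sqrt{3K}$. So $\kappa^2=O(K^5)$, and Lemma 1(c) proves (b). ∎

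## B Upper bounds on the characteristic time

### B.1 From a sharp vertex to an easy instance: Proof of Lemma 4

Put $\tilde\mu=(\mu+\mathbf 1_S)/2\in[0,1]^K$. For $\pi\in\mathcal F$, let $v=\pi-x$ and
$$\gamma=\tilde\mu^\top(x-\pi)=\tfrac12\big(\mu^\top(x-\pi)+\pi(S^c)\big)\ge0.$$
Then $\|v\|_1\le2L\gamma$ and $\sum_{a\notin S}|v_a|\le2\gamma$. Let $w$ be the average of the uniform distributions on $S$ and on all arms. We get
$$\sum_a\frac{v_a^2}{w_a}\le2|S|(2L\gamma)^2+2K(2\gamma)^2=8(|S|L^2+K)\gamma^2 .$$
Lemma 6 completes the proof. ∎

### B.2 Counting breakpoints: Proof of Lemma 5

**Part (a).** The affine pieces of $\phi_a$ correspond to distinct vertices of the image of $\mathcal F$ under $\pi\mapsto(\pi_a,\sum_{b\ne a}\mu_b\pi_b)$. Apply Lemma 7 with $D=K-1$.

**Part (b).** Let $B_j$ be the $j$-th column of $B$. The set $J$ lies in the support of a vertex of $\mathcal F$. Hence the vectors $(1,B_j)$, $j\in J$, are linearly independent, since a dependence would let us move from that vertex in two opposite directions. In particular, $|J|\le m+1$.

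By duality,
$$\phi_a(t)=\min\{\nu+c^\top y:\ y\ge0,\ \nu+B_j^\top y\ge\mu_j\text{ for all }j\}.$$
For $t\in I$, complementary slackness makes all constraints in $J$ tight at the optimum. Form a polyhedron $Y$ by dropping constraint $a$ and turning the constraints in $J\setminus\{a\}$ into equalities. It does not depend on $t$, and it lies in an affine space of dimension $m+2-|J|$. For $t\in I$,
$$\phi_a(t)=\min\{\nu+c^\top y:(\nu,y)\in Y,\ \nu+B_a^\top y=t\}.$$
So the graph of $\phi_a$ over $I$ is part of the lower boundary of the image of $Y$ under $(\nu,y)\mapsto(\nu+B_a^\top y,\ \nu+c^\top y)$. Each breakpoint gives a vertex of this image, and Lemma 7 applies. ∎

### B.3 Finding an easy instance: Proof of Theorem 3

We allow means outside $[0,1]$ and rescale at the end. Call arm $a$ *$\epsilon$-stable* if $\phi_a$ has no breakpoint in $(\mu_a-\epsilon,\mu_a+\epsilon)$. Any optimal $x$ then remains optimal when $\mu_a$ changes by $\pm\epsilon$, so
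$$\mu^\top(x-\pi)\ge\epsilon\,|x_a-\pi_a|\qquad\text{for all }\pi\in\mathcal F. \tag{5}$$

**Step 1: The case $m\ge K$.** Draw $\mu$ uniformly from $[0,1]^K$, and let $\epsilon=1/(4K\Phi_s)$. By Lemma 5(a) and a union bound, all arms are $\epsilon$-stable with probability at least $1/2$. By (5), Lemma 4 applies with $L=K/\epsilon$. Thus
$$T_{\min}(\mathcal F)\le16K+256K^5\Phi_s^2.$$
Since $K\le2s+2$, this is at most $(CM/s)^{2s}$.

In Steps 2–5, assume $1\le m<K$ and put $r=m+1$. Every vertex has at most $r$ arms in its support.

**Step 2: Three persistent arms.** Choose an arm and a vertex $x$ to maximize the mass that the vertex gives the arm, and call this arm 1. Then $x_1=\max_{\pi\in\mathcal F}\pi_1\ge1/r$. Let arm 2 be a heaviest remaining arm of $x$. Put
$$A=4r^3,\qquad A'=3r^2,\qquad\mu^0=Ae_1+A'e_2,$$
and let $x'$ be an optimal vertex for $\mu^0$. If $x'$ is supported on $\{1,2\}$, go to Step 4 with $\mu=\mu^0$, $x^*=x'$ and $\epsilon=1$.

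Otherwise $e_1\notin\mathcal F$, so $x_1<1$. Let arm 3 be a heaviest arm of $x'$ outside $\{1,2\}$. Define
$$\mathcal B=\{\mu:\ \mu_1=A,\ \ \mu_2=A',\ \ r<\mu_3<r+1,\ \ -1<\mu_a<0\text{ for }a\ge4\}.$$
For $\mu\in\mathcal B$, every optimal policy has arms 1, 2 and 3 in its support. To see this, let $\pi\in\mathcal F$.

- If $\pi_1=0$, then $\mu^\top\pi\le A'<A/r-1\le\mu^\top x$.
- If $\pi_2=0$, then $\pi_1\le x_1$ and $x_2\ge(1-x_1)/r$ give
$$\mu^\top\pi\le Ax_1+(r+1)(1-x_1)<Ax_1+(3r-1)(1-x_1)\le\mu^\top x .$$
- If $\pi_3=0$, then $\sum_{a\ge4}x'_a\le(r-1)x'_3$ gives
$$\mu^\top\pi\le(\mu^0)^\top\pi\le(\mu^0)^\top x'<(\mu^0)^\top x'+x'_3\le\mu^\top x'.$$

In particular, this case occurs only if $m\ge2$.

**Step 3: Stabilizing the support.** Keep $\mu_1=A$ and $\mu_2=A'$. Independently, draw $\mu_3$ uniformly from $(r,r+1)$, and draw each $\mu_a+1$, $a\ge4$, from the exponential distribution with rate $\beta=\log(4K)$. Then $\mathbb P(\mu\notin\mathcal B)\le1/4$.

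Condition on all means except $\mu_3$. Lemma 5(b) with $J=\{1,2,3\}$ gives
$$\mathbb P(\mu\in\mathcal B,\ \text{arm 3 is not $\epsilon$-stable})\le2\epsilon(\Phi_s+2)\le4\epsilon\Phi_s .$$
The term $+2$ accounts for the endpoints of the interval, and hence for breakpoints outside it.

Now fix $a\ge4$ and condition on the other means. The function $\phi_a$ is constant up to a threshold $t_a\in[-\infty,\infty]$ and strictly increasing afterwards. The mass that an optimal policy gives arm $a$ is a subgradient of $\phi_a$. So $a$ is in every optimal support if $\mu_a>t_a$, and in none if $\mu_a<t_a$. Equality has probability zero.

Suppose the other means lie in their ranges in $\mathcal B$, and that $I=(\max(t_a,-1),0)$ is nonempty. Lemma 5(b) with $J=\{1,2,3,a\}$ bounds the number of breakpoints in $I$ by
$$\Phi':=\Phi_{\lfloor m/2\rfloor-1}.$$
By memorylessness, the density of $\mu_a$ given $\mu_a>t_a$ is at most $\beta$. Therefore
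$$\mathbb P(\mu\in\mathcal B,\ \mu_a>t_a,\ \text{arm $a$ is not $\epsilon$-stable})\le4\epsilon\beta\Phi'\,\mathbb P(\mu_a>t_a).$$
For every $\mu$, at most $r$ arms satisfy $\mu_a>t_a$, because they all lie in the support of an optimal vertex. So $\sum_{a\ge4}\mathbb P(\mu_a>t_a)\le r$.

Choose
$$1/\epsilon=8(\Phi_s+r\beta\Phi').$$
The bad events have total probability at most $3/4$. Hence there are $\mu\in\mathcal B$ and an optimal vertex $x^*$ such that all arms in its support, except possibly 1 and 2, are $\epsilon$-stable.

**Step 4: The two remaining arms.** Let $S$ be the support of $x^*$. For $\pi\in\mathcal F$, put
$$v=\pi-x^*,\qquad g=-\mu^\top v\ge0,\qquad Z=r\big(g+\pi(S^c)\big)/\epsilon .$$
By (5), $\sum_{a\ge3}|v_a|\le rg/\epsilon+\pi(S^c)\le Z$. Since $\sum_av_a=0$,
$$(A-A')v_1=-g-\sum_{a\ge3}(\mu_a-A')v_a .$$
For $a\ge3$ we have $|\mu_a-A'|\le A'+1\le A-A'$. So $|v_1|\le g+Z\le2Z$, then $|v_2|\le3Z$, and $\|v\|_1\le6Z$.

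Lemma 4 now applies to $(\mu+\mathbf 1)/(A+1)\in[0,1]^K$, with $L=6r(A+1)/\epsilon\le30r^4/\epsilon$. We obtain
$$T_{\min}(\mathcal F)\le16K+O(r^9/\epsilon^2). \tag{6}$$

**Step 5: Final bound.** Suppose $m\ge3$. Then $r\le2s+3$ and $K=M\le(M/s)^{2s}$. If $m$ is odd, then $\Phi'=\Phi_{s-1}\le s\Phi_s/(4K)$, so $\beta\Phi'\le s\Phi_s$. If $m$ is even, then $\Phi'=\Phi_s$. In both cases (6) gives the stated bound, because any fixed power of $s$ is absorbed by $C^{2s}$.

For $m\in\{1,2\}$, we have $1/\epsilon=O(\log K)$, and (6) is $O(K)$. The case $m=0$ follows by adding a redundant constraint.

For the lower bound with $m\le2$, take $\mathcal F=\Delta_{K-1}$. For every $w$, some suboptimal arm has $w_a\le1/(K-1)$. Raising its mean to the largest mean gives a point in the closure of $\Lambda_{\mathcal F}(\mu)$. Hence $T_{\mathcal F}(\mu)\ge2(K-1)$. ∎

## C Useful results

**Lemma 6.** *Let $x\in\mathcal F$ be optimal for $\mu\in[0,1]^K$, and let $w\in\Pi$ be strictly positive. Suppose that*
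$$\sum_a(\pi_a-x_a)^2/w_a\le R\,\big(\mu^\top(x-\pi)\big)^2\qquad\text{for all }\pi\in\mathcal F.$$
*Then $x$ is the unique optimum and $T_{\mathcal F}(\mu)\le2R$.*

This is one direction of the Gaussian formula of Carlsson et al. (2024, Theorem 2). We include the proof for completeness.

*Proof.* Uniqueness is immediate. For $\lambda\in\Lambda_{\mathcal F}(\mu)$, choose $\pi\in\mathcal F$ with $\lambda^\top(\pi-x)>0$. By Cauchy–Schwarz,
$$0<\mu^\top(x-\pi)<(\lambda-\mu)^\top(\pi-x)\le\Big(R\sum_aw_a(\lambda_a-\mu_a)^2\Big)^{1/2}\mu^\top(x-\pi).$$
So (1) is at least $1/(2R)$. ∎

We use the following consequence of the upper bound theorem (McMullen, 1970): a $D$-dimensional polytope with at most $N$ facets has at most $2\binom N{\lfloor D/2\rfloor}$ vertices.

**Lemma 7.** *Let $Y$ be a polyhedron described by at most $2M$ inequalities in an affine space of dimension $D<2M$. Every planar affine image of $Y$ has at most $\Phi_{\lfloor D/2\rfloor}$ vertices.*

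*Proof.* Intersect $Y$ with a simplex containing a preimage of each vertex of the image. The result is a polytope of dimension at most $D$ with at most $4M$ facets. Each vertex of the original image is the image of one of its vertices. There are at most $2\binom{4M}{\lfloor D/2\rfloor}\le\Phi_{\lfloor D/2\rfloor}$ of these. ∎
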